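\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pts}{\mathcal{P}}
\newcommand{\Lns}{\mathcal{L}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Computational Limits of Partial Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

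\begin{document}
\maketitle

\begin{abstract}
Given $O(kn)$ entries of an $n\times n$ matrix of rank $k$, drawn from an arbitrary distribution, an inefficient algorithm predicts $99\%$ of future entries exactly. Efficient algorithms come close to this bound when the sampling is uniform, or when the matrix is bounded and constant accuracy is enough. We show that in general the gap is not bounded by any function of the rank, both for the sum-of-squares hierarchy and for low-degree polynomials. For every $a$ there is a $c>0$ such that, for all $4\le k\le n^c$, neither method at degree $n^{c/\log k}$ can complete a single unobserved entry in the support of a suitable distribution from $nk^a$ noiseless samples. This holds although the distribution is known, all entries in its support are $\pm1$, and abstention is allowed. For these methods it rules out $O(n)$ samples at rank four, and $n^{1+o(1)}\poly(k)$ samples at every fixed degree. We extend the first conclusion, at rank eight, to all polynomial-time algorithms, under a new hardness assumption on an explicit ensemble of noisy XOR equations.
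\end{abstract}

\section{Introduction}

Matrix completion rests on a count of parameters. An $n\times n$ matrix of rank $k$ has fewer than $2kn$ degrees of freedom, so a few observations per row should say a great deal about the remaining entries. The classical theory turns this count into an efficient algorithm when the observed positions are uniformly random and the matrix is incoherent \cite{CR09}. A recommendation system controls neither condition. Users decide what to rate, and large parts of the matrix are never sampled.

Hazan, Kalai, Kanade, Mohri and Sun \cite{HKKMS23} proposed \emph{partial matrix completion} for this situation. The sampling distribution is arbitrary, and the algorithm chooses which entries to complete. Their algorithm is efficient, but it needs the whole matrix to lie in $[-1,1]$, and its sample size is polynomial in the inverse accuracy. Kelner, Li, Liu, Sidford and Tian \cite{KLLST23} pointed out that this dependence prevents exact completion. They completed $99\%$ of the rows and columns of any rank-$k$ matrix to high precision from $n^{1+o(1)}k$ samples, but only under uniform sampling.

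Statistically, neither restriction is needed (Proposition~\ref{prop:inefficient}). This leaves a basic question: \textbf{is low rank alone enough for efficient completion from few samples?} Since our answer is negative, we study a very weak form of the task.

\begin{definition}[Weak partial completion]\label{def:weak}
Let $M^\star$ have rank at most $k$, and let $\mu$ be a distribution on $[n]\times[n]$. An algorithm receives $N$ independent samples $(e,M^\star_e)$ with $e\sim\mu$. It outputs a matrix $\hat M$ of any rank and a confidence matrix $C\in[0,1]^{n\times n}$. Its \emph{coverage} and \emph{error} are
\[
\mu(C)=\E_{e\sim\mu}[C_e],\qquad
\frac{1}{\mu(C)}\,\E_{e\sim\mu}\Big[C_e\,\one\{|\hat M_e-M^\star_e|\ge1\}\Big].
\]
It is \emph{$\theta$-successful} if, with probability at least $\theta$, the coverage is at least $\theta$ and the error is at most $\frac12-\theta$.
\end{definition}

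In all our instances $M^\star_e=\pm1$ on the support of $\mu$. The algorithm therefore only has to beat random guessing on a small part of the distribution, which it may choose. We measure coverage by $\mu$, whereas \cite{HKKMS23} counts completed entries anywhere in the matrix.

\paragraph{Challenges in proving a lower bound.}
Two natural approaches fail. The first is to use the $\mathsf{NP}$-hardness of finding a low-rank completion. This says nothing about Definition~\ref{def:weak}, since a predictor need not find one.

The second is to encode a hard constraint satisfaction problem, with a label from an alphabet of size $q$ for each row and column. The resulting matrix is bounded and has rank at most $q$, so max-norm regression learns it from $O(qn)$ samples \cite{SS05}. The same applies to every bounded matrix. A hard matrix must be much larger off the support of $\mu$ than on it. Its observed entries must come from cancellations, and these must occur on one fixed support for a very large family of matrices.

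\subsection{Our contribution}

We construct such a family. Our unconditional results concern two standard models of efficient computation. The sum-of-squares (SoS) hierarchy contains the usual semidefinite relaxations of rank, and its degree-$\kappa$ level has size $n^{O(\kappa)}$. Low-degree polynomials model spectral and message-passing methods \cite{SW22}.

\begin{corollary}[Rank four]\label{cor:four}
For every $A$ there is a $\delta>0$ such that the following holds for all large $n$. There are a set $U$ of at least $An$ entries and a random matrix of rank at most $4$ whose entries on $U$ are uniformly random signs. Whichever fixed part of $U$ is revealed,
\begin{enumerate}
\item no polynomial of degree less than $n^\delta$ in the revealed values is correlated with any unrevealed entry of $U$;
\item the degree-$n^\delta$ SoS relaxation of rank $4$ admits every assignment of signs to the unrevealed entries of $U$.
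\end{enumerate}
\end{corollary}

Under the uniform distribution on $U$, an absolute constant number of samples per row is statistically sufficient. The constant $A$ is arbitrary, so these methods have no sample bound of the form $f(k)\cdot n$. Additional factors in $n$ do not repair this.

\begin{corollary}[Growing rank]\label{cor:growing}
For every $a$ there is a $c>0$ such that, for all $4\le k\le n^c$, the conclusions of Corollary~\ref{cor:four} hold with rank $k$, with $|U|\ge nk^a$, and with degree $n^{c/\log k}$.
\end{corollary}

Both corollaries follow from Theorem~\ref{thm:main}. Some instances are listed below; the implied constants depend on $a$.
\begin{center}
\begin{tabular}{lll}
\toprule
Rank $k$ & Insufficient sample size & Degree excluded\\
\midrule
$4$ & $4^a n$ & $n^{\Omega(1)}$\\
$\log n$ & $n\log^a n$ & $n^{\Omega(1/\log\log n)}$\\
$2^{\sqrt{\log n}}$ & $n\,2^{a\sqrt{\log n}}$ & $2^{\Omega(\sqrt{\log n})}$\\
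$n^{\alpha}$, $\alpha\le c$ & $n^{1+a\alpha}$ & $2^{\Omega(1/\alpha)}$\\
\bottomrule
\end{tabular}
\end{center}
By the last row, no fixed level of SoS extends the guarantee of \cite{KLLST23} to arbitrary distributions, even with $n^{1+o(1)}\poly(k)$ samples. Our matrices have entries of size $k^{O_a(1)}$. After rescaling them into $[-1,1]$, the task is to reach accuracy $\eps=k^{-O_a(1)}$. Hence $n^{1+o(1)}\poly(k)\,\eps^{-o(1)}$ samples are not enough either. In this sense the polynomial dependence on accuracy in \cite{HKKMS23} is necessary.

\paragraph{General algorithms.}
Lower bounds in these models do not cover every algorithm, and the instances above can in fact be solved by Gaussian elimination modulo $2$. We show that four more units of rank absorb random sign flips exactly. This gives a reduction from a noisy XOR problem to noiseless completion.

\begin{corollary}[All polynomial-time algorithms]\label{cor:all}
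Under Assumption~\ref{ass:xor}, for every $\theta>0$, no polynomial-time algorithm is $\theta$-successful on all instances of rank $8$ with $O(n)$ samples. None is $\theta$-successful for all ranks $k$ with $n\cdot\poly(k,\log n)$ samples.
\end{corollary}

This follows from Theorem~\ref{thm:all}. For rank $8$, the assumption concerns $3$-XOR with $O(n)$ equations and constant noise rate. It is a new assumption: the equations come from our own ensemble, and we do not derive their hardness from that of uniformly random $3$-XOR.

\subsection{Related work}

\paragraph{Algorithms for matrix completion.}
For incoherent matrices under uniform sampling, the optimal sample complexity is now attained efficiently \cite{Har26,YCT26}. The semi-random model of \cite{KLLST24} allows non-uniform sampling, provided every entry has some minimum probability. Guarantees for arbitrary distributions are known for matrices of bounded max-norm \cite{SS05,HKKMS23}, and entry-specific guarantees for arbitrary patterns are known at rank one \cite{CXY24}. Distribution-free bounds that depend on the rank alone go back to \cite{SAJ04}, and come with no efficient algorithm.

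\paragraph{Computational lower bounds.}
Hardt, Meka, Raghavendra and Weitz \cite{HMRW14} showed, under a conjecture on graph coloring, that a rank-$4$ instance is hard to complete to any constant rank. That result restricts the output, and ours does not. Sample lower bounds for efficient learners with unrestricted output are known for halfspaces over $3$-sparse vectors \cite{DLS13}, and there is evidence of a similar gap for tensor completion \cite{BM16}. In both problems an example has three indices, which can hold a $3$-ary constraint. A matrix entry has only two. Indeed, SoS and low-rank recovery have been used to break quadratic pseudorandom generators \cite{BBKK18,BHJKS19}. We know of no earlier lower bound for predicting matrix entries that is superpolynomial in the rank.

\paragraph{Sources of the techniques.}
Reading one secret from the difference of two long sums is the idea of two-server private information retrieval \cite{CGKS98}. Removing unwanted terms with the zeros of a low-rank matrix appears in index coding \cite{BBJK11} and in the scheme of Dvir and Gopi \cite{DG16}. Integer points and lines were used to separate sign rank from discrepancy in \cite{HHL20}. The passage from expansion to SoS lower bounds is due to Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}. Storing sparse noise in a low-rank matrix is an idea of Jain, Lin and Sahai \cite{JLS21}, and our use of a learner as a distinguisher follows \cite{DLS13}. The new ingredients are the construction of Section~\ref{sec:construction} and the proof that it expands.

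\section{Problem Setup and Preliminaries}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. A set of entries is also viewed as the edge set of a bipartite graph on the rows and columns. We set $\sgn(0)=1$.

\paragraph{Matrix classes.}
Our lower bounds hold even when the algorithm is told a bound on the factors. Let
\[
\mM_{k,B}=\{XY^\top : X,Y\in[-B,B]^{n\times k}\}.
\]

\begin{definition}[SoS relaxation]\label{def:sos}
Let $U\subseteq[n]\times[n]$. A vector $y\in\reals^U$ is \emph{$\kappa$-feasible} for $\mM_{k,B}$ if there is a linear functional $\pE$, on the polynomials of degree at most $\kappa$ in the entries of $X$ and $Y$, such that $\pE[1]=1$ and
\[
\pE[f^2]\ge0,\qquad \pE[f^2\cdot(B^2-Z^2)]\ge0,\qquad \pE\big[f\cdot((XY^\top)_e-y_e)\big]=0 .
\]
Here $Z$ ranges over the entries of $X$ and $Y$, $e$ ranges over $U$, and $f$ is any polynomial for which the expression has degree at most $\kappa$.
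\end{definition}

The restriction of any matrix in $\mM_{k,B}$ is $\kappa$-feasible. Already at $\kappa=2$, a feasible vector has a completion of max-norm at most $kB^2$.

\paragraph{Version space.}
The algorithms of \cite{HKKMS23} control the loss against every member of a convex version space. We allow the version space to come from any level of the hierarchy. If $\mu$ has support $U$, let $\V_\kappa$ be the set of $\kappa$-feasible vectors in $\reals^U$ that agree with the observations. A pair $(\hat M,C)$ is \emph{$\kappa$-certified} if its error is at most $\frac12$ when $M^\star$ is replaced by any $y\in\V_\kappa$.

\section{An Inefficient Algorithm}

Consider the algorithm that outputs any matrix of rank at most $k$ that fits the sample, together with $C\equiv1$. The following standard bound shows that every member of the exact version space is accurate. All omitted proofs are in Appendix~\ref{app:proofs}.

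\begin{proposition}\label{prop:inefficient}
Let $M^\star$ be any real matrix of rank at most $k$, let $\mu$ be any distribution, and let $\eps,\delta\in(0,\frac12)$. Then $N=O\big((kn\log\frac1\eps+\log\frac1\delta)/\eps\big)$ samples suffice for the following to hold with probability $1-\delta$. Every matrix $\hat M$ of rank at most $k$ that agrees with the sample satisfies $\Prob_{e\sim\mu}[\hat M_e\ne M^\star_e]\le\eps$.
\end{proposition}

\section{Lower Bounds for Efficient Algorithms}

The following is our main result. It subsumes Corollaries~\ref{cor:four} and~\ref{cor:growing}.

\begin{theorem}\label{thm:main}
For every integer $a\ge1$ there is a $c>0$ with the following property. Let $4\le k\le n^c$ and $B=k^{1/c}$. There are a set $U\subseteq[n]\times[n]$ with $|U|\ge nk^a$ and an integer $\kappa\ge n^{c/\log k}$ such that:
\begin{enumerate}
\item there is a random matrix $M^\star\in\mM_{k,B}$ whose entries on $U$ are $\kappa$-wise independent uniform signs;
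\item every $y\in\{\pm1\}^U$ is $\kappa$-feasible for $\mM_{k,B}$.
\end{enumerate}
\end{theorem}

Abstention does not help against these instances.

\begin{corollary}\label{cor:abstain}
In the setting of Theorem~\ref{thm:main}, let $\mu$ be uniform on $U$, and condition on the set $S$ of the $N$ sampled positions.
\begin{enumerate}
\item Let $e\in U\setminus S$. Let $C_e\ge0$ and $\hat M_e$ be polynomials in the observed values whose degrees sum to less than $\kappa$. Their coefficients may depend arbitrarily on $U$, $S$ and $e$. Then $\E[C_e(\hat M_e-M^\star_e)^2]\ge\E[C_e]$, which is the loss of predicting zero.
\item Every $\kappa$-certified pair $(\hat M,C)$ has coverage at most $2N/|U|$.
\end{enumerate}
\end{corollary}

\begin{proof}
By $\kappa$-wise independence, $\E[C_e\hat M_eM^\star_e]=0$. The loss in the first claim is therefore $\E[C_e(\hat M_e^2+1)]$. For the second claim, put $y_e=M^\star_e$ on $S$ and $y_e=-\sgn(\hat M_e)$ on $U\setminus S$. Then $y\in\V_\kappa$, and $|\hat M_e-y_e|\ge1$ on $U\setminus S$. Certification forces $\mu(C)-N/|U|\le\mu(C)/2$.
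\end{proof}

\section{A Hard Sampling Distribution}\label{sec:construction}

Every row and every column will hold a list of secret signs, one for each point of a planar grid. A column also holds a line. The matrix entry compares the two lists, weighting each point by its height above that line. On the support of $\mu$, the lists differ at one point of height $1$, and otherwise only at points of the line, which have height $0$. So the entry reveals a single secret sign.

The points of height $0$ are what makes the instance hard. As one walks through the support, the signs at these points are replaced by others from a large pool. A walk therefore rarely reads the same sign twice.

\subsection{Points and Lines}

Fix an integer $Q\ge2$, and let $P=Q!$ and $R=Q^2P$. The \emph{points} are $\Pts=[Q]\times[(Q+2)R]$, and we write $t=|\Pts|$. The \emph{lines} $\Lns$ are the functions $\lambda(\tau)=b_0+b_1\tau$ with $b_0,b_1\in[R]$. The height of $p=(\tau,z)$ above $\lambda$ is
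\[
h_\lambda(p)=\frac{z-b_0-b_1\tau}{P}.
\]
We identify $\lambda$ with its $Q$ points of height $0$. The points of height $1$ are $p(\lambda,\tau)=(\tau,\lambda(\tau)+P)$ for $\tau\in[Q]$. They lie in $\Pts$ and not on $\lambda$.

The next lemma says that no set of points can often be met at height $1$ while being avoided at height $0$.

\begin{lemma}\label{lem:lines}
For every $O\subseteq\Pts$, and for independent uniform $\lambda\in\Lns$ and $\tau\in[Q]$,
\[
\Prob\big[\,p(\lambda,\tau)\in O\ \text{ and }\ \lambda\cap O=\emptyset\,\big]\le\sqrt{5/Q}.
\]
\end{lemma}

\subsection{Parameters}\label{sec:params}

Given $a$, let $d_0=4^{2a+3}$. Choose $Q$ so large that $\rho=6/\sqrt Q$ satisfies
\begin{equation}\label{eq:rho}
4\rho^{1/20}\le d_0^{-4}.
\end{equation}
Thus $Q$, $\rho$, $t$ and $|\Lns|$ depend only on $a$. Given $n$ and $k$, define
\begin{gather*}
L=\lfloor\log_4k\rfloor,\qquad d=d_0^L,\qquad m=\lfloor n^{1/(4tL)}\rfloor,\qquad V=\big(|\Lns|(2m)^t\big)^L,\qquad s=\lfloor n/V\rfloor,\\
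\gamma=\frac{\log 2n}{\log d},\qquad D=\rho m,\qquad \kappa=\Big\lfloor\frac{D}{2\gamma+20}\Big\rfloor .
\end{gather*}
Since $k<4^{2L}$, we have $d\ge64k^a$. If $c$ is small enough in terms of $a$, then $4\le k\le n^c$ implies
\begin{equation}\label{eq:params}
V\le n^{1/3},\qquad d\le s,\qquad \kappa\ge\max\{2,\ n^{c/\log k}\}.
\end{equation}
To see this, put $u=(\log n)/L$, so that $u\ge2/c$. For large $u$ we have $(|\Lns|2^t)^L\le n^{1/12}$ and $d\le n^{1/3}$, which give the first two bounds. Also $m=\lfloor2^{u/(4t)}\rfloor$ and $\gamma\le u$, so $\kappa\ge2^{u/(8t)}\ge2$ for large $u$. Finally, $n^{c/\log k}\le2^{cu/2}\le2^{u/(8t)}$ when $c\le1/(4t)$.

\subsection{The Matrices}

A \emph{state} $\sigma$ gives each point $p\in\Pts$ a \emph{name} $\nu_p\in[m]$ and a \emph{bit} $\beta_p\in\{0,1\}$. A \emph{type} consists of a line and a state in each of $L$ \emph{layers}, so there are $V$ types. We index $n_0=sV\ge n/2$ of the rows by a type and a \emph{copy number} in $[s]$, and do the same for the columns. The remaining rows and columns are zero and are never sampled. The lines of a row serve only to make the two sides equal in size.

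\paragraph{The host graph.}
A row and a column are adjacent in the graph $\Gamma$ if the following holds in every layer, where $\lambda$ is the line of the column in that layer:
\begin{quote}
for some $\tau\in[Q]$, the two states agree on $\Pts\setminus\lambda$, except that their bits at $p(\lambda,\tau)$ are different.
\end{quote}
There is no condition at the points of $\lambda$, and none on the copy numbers. The value $\tau$ is unique, and we say that the edge \emph{reads} the point $p(\lambda,\tau)$ in that layer. Its endpoints give this point the same name.

A neighbor of any given vertex is specified by its copy number and, in each layer, by its line, by $\tau$, and by its names and bits on the line of the column. Hence $\Gamma$ is regular of degree $\Delta=s\big(|\Lns|Q(2m)^Q\big)^L$.

\paragraph{The secret signs.}
We use a variable $\xi_v$ for every vertex $v$ of $\Gamma$, and a \emph{pool variable} $\xi_{r,p,\nu}$ for every layer $r$, point $p$ and name $\nu$. For a set $T$ of variables, $\xi^T$ denotes their product. Define
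\[
\Phi_r(\sigma,\lambda)=\sum_{p\in\Pts}\beta_p\,\xi_{r,p,\nu_p}\,h_\lambda(p).
\]
If $\sigma_v^r$ and $\lambda_v^r$ are the state and line of vertex $v$ in layer $r$, our matrix is
\begin{equation}\label{eq:matrix}
M(\xi)_{ij}=\xi_i\,\xi_j\prod_{r=1}^L\Big(\Phi_r(\sigma_i^r,\lambda_j^r)-\Phi_r(\sigma_j^r,\lambda_j^r)\Big).
\end{equation}
For an edge $e=(i,j)$ of $\Gamma$, let $T_e$ consist of $\xi_i$, $\xi_j$, and the $L$ variables $\xi_{r,p,\nu}$ in which $p$ is the point read in layer $r$ and $\nu$ is its name.

\begin{lemma}\label{lem:rank}
For every edge $e$ of $\Gamma$ there is a sign $\chi_e$, determined by the types of its endpoints, such that $M(\xi)_e=\chi_e\,\xi^{T_e}$ as polynomials. Moreover, $M(\xi)=X(\xi)Y(\xi)^\top$ for factors with $4^L\le k$ columns that have the following properties. Each monomial of an entry contains one vertex variable and at most $L$ pool variables. If $c$ is small enough, the absolute values of the coefficients of each entry sum to at most $B=k^{1/c}$.
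\end{lemma}

\subsection{The Support}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Sampling the support $U$.}
\begin{enumerate}
\item Keep each edge of $\Gamma$ independently with probability $d/\Delta$. Call the result $G$.
\item Let $U$ consist of the edges of $G$ whose endpoints have degree at most $2d$ in $G$, and which lie on no cycle of $G$ of length less than $\gamma/3$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:size}
With probability $1-O(n^{-1/3})$ we have $|U|\ge nd/4\ge nk^a$. The implied constant is absolute.
\end{lemma}

For $F\subseteq U$, let $\partial F$ be the set of variables that belong to an odd number of the sets $T_e$ with $e\in F$. Give weight $\gamma$ to each vertex variable and weight $10/L$ to each pool variable. Let $\wt(T)$ be the total weight of a set $T$. The next proposition is the main technical step.

\begin{proposition}[Expansion]\label{prop:expansion}
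With probability at least $1-2n^{-1/3}$, every $F\subseteq U$ with $1\le|F|\le D$ satisfies $\wt(\partial F)>|F|$.
\end{proposition}

\section{General Polynomial-Time Algorithms}

Let $\eta=d^{-12}$. Given $U$, the \emph{planted labels} are $y_e=\chi_e\,\xi^{T_e}\zeta_e$ for $e\in U$. Here $\xi$ is a uniform sign vector, and the $\zeta_e$ are independent signs with $\Prob[\zeta_e=-1]=\eta$. These are noisy XOR equations in $L+2$ variables each. They are also the exact entries of a low-rank matrix.

\begin{lemma}\label{lem:noise}
For every possible $U$, with probability at least $1-n^{-1/3}$ there is a matrix in $\mM_{k+4,B}$ that equals the planted labels on all of $U$.
\end{lemma}

\begin{assumption}\label{ass:xor}
Fix $a$ and a polynomial-time computable $k=k(n)$ with $4\le k\le2^{(\log n)^{1/3}}$. Sample $U$ as above. Every probabilistic polynomial-time algorithm that is given $(U,y)$ has advantage $o(1)$ in distinguishing planted labels from uniform labels $y\in\{\pm1\}^U$.
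\end{assumption}

For $k=4$ this is in the regime studied by Feige \cite{Fei02} and Alekhnovich \cite{Ale03}, with a different distribution of equations. Proposition~\ref{prop:expansion} gives three kinds of evidence for it. The planted labels are $\kappa$-wise independent. Uniform labels cannot be refuted by SoS of degree $\kappa$. Every nonempty parity of planted labels has bias at most $(1-2\eta)^D$, where $\eta D=2^{\Omega(\log^{2/3}n)}$, which excludes the usual attacks by elimination. Expansion alone does not imply hardness, as the algebraic examples of \cite{BLRS26} show. For this reason we state the assumption only for this random ensemble.

\begin{theorem}\label{thm:all}
Suppose Assumption~\ref{ass:xor} holds. Fix $a$, $\theta>0$, and a polynomial-time computable $k=k(n)$ with $8\le k\le2^{(\log n)^{1/3}}$. Then no polynomial-time algorithm that uses at most $nk^a$ samples is $\theta$-successful on all instances of rank at most $k$ for all large $n$. This remains true if $\mu$ is given to the algorithm, $M^\star_e=\pm1$ on its support, and all entries of $M^\star$ are bounded by $k^{O_{a,\theta}(1)}$.
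\end{theorem}

Corollary~\ref{cor:all} consists of the cases $k=8$ and $k=\lceil\log n\rceil$.

\section{Conclusion}

\paragraph{What the rank controls.}
Under arbitrary sampling, the rank determines the statistical cost of matrix completion. It does not determine the cost for SoS or for low-degree polynomials, already at rank four, without noise, and with abstention. These methods need a further condition, such as uniform sampling or a bound on the unobserved entries relative to the accuracy.

\paragraph{What remains open.}
Our extension to all polynomial-time algorithms is conditional, and it would be valuable to base it on an established assumption. Ranks two and three are not covered. For a fixed rank, our results also leave open whether $n^{1+o(1)}$ samples suffice.

\appendix

\section{Supporting Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:inefficient}}

The set on which $\hat M$ and $M^\star$ differ is the support of a matrix of rank at most $2k$. The entries of such a matrix are quadratic polynomials in $v=4kn$ variables. By \cite{RBG01}, any $q$ quadratic polynomials in $v$ variables have at most $\binom{2q+v}{v}$ zero patterns. If these supports shatter $q$ entries, then $2^q\le(\mathrm e\,(2q/v+1))^v$, which forces $q<5v$. Their VC dimension is therefore $O(kn)$.

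The $\eps$-net theorem \cite{BEHW89} states that, for a family of VC dimension $q$, a sample of size $O((q\log\frac1\eps+\log\frac1\delta)/\eps)$ meets every member of measure greater than $\eps$, with probability $1-\delta$. If $\hat M$ fits the sample, then the sample misses the support of $\hat M-M^\star$. So this support has measure at most $\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:lines}}

For any line $\lambda$ with integer coefficients, put
\[
f_\tau(\lambda)=\one\{(\tau,\lambda(\tau)+P)\in O\}-\one\{(\tau,\lambda(\tau))\in O\},\qquad
\bar f(\lambda)=\frac1Q\sum_{\tau\in[Q]}f_\tau(\lambda).
\]
If $\lambda\cap O=\emptyset$, then $\bar f(\lambda)=\Prob_\tau[p(\lambda,\tau)\in O]$. The probability in the lemma is thus at most $\E|\bar f|\le(\E\bar f^2)^{1/2}$.

Fix $\tau\ne\tau'$ and define
\[
\lambda^*(x)=\lambda(x)+\frac{P}{\tau'-\tau}(x-\tau),\qquad
g(\lambda)=f_\tau(\lambda)\,\one\{(\tau',\lambda(\tau'))\in O\}.
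\]
Since $\tau'-\tau$ divides $P$, the line $\lambda^*$ has integer coefficients. It satisfies $\lambda^*(\tau)=\lambda(\tau)$ and $\lambda^*(\tau')=\lambda(\tau')+P$. Hence
\[
f_\tau(\lambda)f_{\tau'}(\lambda)=g(\lambda^*)-g(\lambda).
\]
The map $\lambda\mapsto\lambda^*$ translates $(b_0,b_1)$ by a fixed integer vector of $\ell_1$-norm at most $(Q+1)P$. The laws of $\lambda$ and $\lambda^*$ are therefore within total variation distance $(Q+1)P/R\le2/Q$. As $|g|\le1$, we get $\E[f_\tau f_{\tau'}]\le4/Q$. The terms with $\tau=\tau'$ contribute at most $1/Q$ to $\E\bar f^2$, so $\E\bar f^2\le5/Q$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $e=(i,j)$ be an edge of $\Gamma$, and consider the factor of \eqref{eq:matrix} for layer $r$. Points on the line $\lambda_j^r$ have height $0$ and contribute nothing. At every other point except the point $p$ that is read, the two states agree and the terms cancel. The point $p$ has height $1$, a common name $\nu$, and two different bits. The factor therefore equals $\xi_{r,p,\nu}$ if the row's bit is $1$, and $-\xi_{r,p,\nu}$ otherwise. This proves the first claim.

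By the definition of $h_\lambda$,
\[
\Phi_r(\sigma,\lambda)=\phi_0(\sigma)-b_0\,\phi_1(\sigma)-b_1\,\phi_2(\sigma),
\]
where $\phi_0,\phi_1,\phi_2$ are linear forms in the pool variables of layer $r$ that do not depend on $\lambda$. For any row $i$ and column $j$, the factor for layer $r$ is thus the inner product of
\[
\big(\phi_0(\sigma_i^r),\ \phi_1(\sigma_i^r),\ \phi_2(\sigma_i^r),\ 1\big)
\quad\text{and}\quad
\big(1,\ -b_0,\ -b_1,\ -\Phi_r(\sigma_j^r,\lambda_j^r)\big),
\]
where $b_0,b_1$ are the coefficients of $\lambda_j^r$. The first vector depends only on the row and the second only on the column. In each coordinate, the absolute values of the coefficients sum to at most a constant $B_0$ that depends only on $Q$.

Let row $i$ of $X(\xi)$ be $\xi_i$ times the tensor product of its $L$ vectors, and define $Y(\xi)$ in the same way. The monomials have the stated form. The coefficient sums are at most $B_0^L$, which is at most $k^{1/c}$ for small $c$. \qed

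\subsection{Proof of Lemma~\ref{lem:size}}

The number of edges of $G$ is binomial with mean $n_0d$. By Chebyshev's inequality it is at least $\frac78n_0d$, except with probability $O(1/n)$.

For a vertex $v$, let $W_v=\deg(v)\,\one\{\deg(v)>2d\}$. Chebyshev's inequality gives
\[
\E W_v=d\cdot\Prob[\mathrm{Bin}(\Delta-1,d/\Delta)\ge2d]\le1,
\]
and $\E W_v^2\le\E\deg(v)^2\le2d^2$. The $W_v$ for different rows are independent, and $d\ge64$. So their sum is at most $\frac18n_0d$, except with probability $O(1/n)$. The same holds for the columns.

Among the $n_0\Delta^\ell$ walks of length $\ell$ in $\Gamma$ that start at a row, a fraction $1/s$ end with their initial copy number. Every edge on an $\ell$-cycle of $G$ is the first edge of such a walk whose $\ell$ edges are distinct and lie in $G$. The expected number of these edges is thus at most $(n_0/s)d^\ell=Vd^\ell$. Summing over $\ell<\gamma/3$ gives at most
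\[
2Vd^{\gamma/3}=2V(2n)^{1/3}\le3n^{2/3}.
\]
By Markov's inequality, at most $\frac18n_0d$ edges lie on short cycles, except with probability $O(n^{-1/3})$. Altogether $|U|\ge\frac12n_0d\ge\frac14nd$. \qed

\subsection{Proof of Proposition~\ref{prop:expansion}}

We first show that random walks in $\Gamma$ read many pool variables an odd number of times.

\begin{lemma}\label{lem:walks}
Consider independent simple random walks in $\Gamma$, each started at a uniform vertex, with fixed positive lengths that sum to $\ell\le D$. Let $o$ be the number of pool variables that lie in $T_e$ for an odd number of the $\ell$ steps $e$. Then
\[
\Prob[\,o\le L\ell/10\,]\le d^{-4\ell}.
\]
\end{lemma}

\begin{proof}
Condition on the side from which each walk starts. The layers are then independent. We analyze one layer $r$, and write $o_r$ for its contribution to $o$.

\emph{The randomness in one layer.} Call each occurrence of a column in a walk a \emph{visit}. A visit has one or two incident steps, and every step belongs to exactly one visit, so there are at most $\ell$ visits. By the description of the neighbors in $\Gamma$, every visit has a uniform line $\lambda$, every step has a uniform $\tau\in[Q]$, and all of these are independent. The names are uniform at the start of each walk. A step resamples the names on the line of its visit and preserves all other names.

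A \emph{run} of a point $p$ is a maximal sequence of consecutive steps of one walk whose lines do not contain $p$. Every reading of $p$ takes place within a run of $p$, and the name of $p$ is constant on that run. Given all the lines and all the values $\tau$, the names of different runs are independent and uniform in $[m]$. Call a run of $p$ \emph{odd} if $p$ is read an odd number of times during it. Let $\omega\le\ell$ be the number of odd runs.

\emph{Few odd runs require many unlikely visits.} A reading is \emph{closing} if it is the second, fourth, sixth, \dots\ reading of its point in its run. There are exactly $(\ell-\omega)/2$ closing readings. Hence at least $(\ell-\omega)/4$ visits contain one.

Expose the visits in order, one walk after another. Just before a visit, let $O$ be the set of points that have been read an odd number of times in their current run. This set is empty at the start of a walk and is determined by the earlier visits. If the line of the visit meets $O$, then an odd run ends there. This happens for at most $\omega$ visits. Call a visit \emph{lucky} if its line misses $O$ and it contains a closing reading. The number $A_r$ of lucky visits satisfies
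\begin{equation}\label{eq:lucky}
A_r\ge\frac{\ell-\omega}{4}-\omega .
\end{equation}
In a lucky visit the line misses $O$, and either some step reads a point of $O$, or the two steps have the same $\tau$. By Lemma~\ref{lem:lines}, the conditional probability that a visit is lucky is at most $2\sqrt{5/Q}+1/Q\le\rho$. Each visit therefore multiplies the expectation of $\rho^{-A_r}$ by at most $2$, and $\E[\rho^{-A_r}]\le2^\ell$.

\emph{Odd runs rarely cancel.} Now condition on all the lines and all the values $\tau$, and list the odd runs in a fixed order. Let $Z_r$ be the number of odd runs whose name equals that of an earlier odd run. For each odd run, this has conditional probability at most $\ell/m\le\rho$. So the conditional expectation of $\rho^{-Z_r}$ is at most $2^\ell$, and
\begin{equation}\label{eq:mgf}
\E\big[\rho^{-(A_r+Z_r)}\big]\le4^\ell .
\end{equation}
At least $\omega-2Z_r$ odd runs share their name with no other odd run. Each of them gives a different pool variable that is read an odd number of times in total. Thus $\omega\le o_r+2Z_r$. Together with \eqref{eq:lucky}, this gives
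\[
\ell\le4A_r+5\omega\le5o_r+10(A_r+Z_r).
\]

\emph{Combining the layers.} Sum the last inequality over $r$. If $o\le L\ell/10$, then $\sum_r(A_r+Z_r)\ge L\ell/20$. By independence of the layers, \eqref{eq:mgf} and Markov's inequality, this has probability at most $(4\rho^{1/20})^{L\ell}$. By \eqref{eq:rho}, that is at most $d^{-4\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Suppose that $F\subseteq U$ has $\ell$ edges, with $1\le\ell\le D$ and $\wt(\partial F)\le\ell$. Then $F$ has at most $\ell/\gamma$ vertices of odd degree, and $\partial F$ contains at most $L\ell/10$ pool variables.

All cycles in $U$ have length at least $\gamma/3$. If $\ell<\gamma/3$, then $F$ is a nonempty forest. It then has at least two vertices of odd degree, which is impossible. So $\ell\ge\gamma/3$.

The edges of a graph with $2J$ vertices of odd degree can be partitioned into $J$ trails and a collection of cycles. Hence $F$ is the edge-disjoint union of $J\le\ell/(2\gamma)$ trails and $J'\le3\ell/\gamma$ cycles. List the trails first. There are at most $2^\ell\cdot2^\ell$ choices for $J$ and for the sequence of lengths. Fix one such choice.

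The number of tuples of walks in $\Gamma$ with these lengths is $(2n_0)^{J+J'}\Delta^\ell$, and a uniform tuple is distributed as in Lemma~\ref{lem:walks}. Each of the last $J'$ walks must end with its initial copy number. This has probability $s^{-J'}$ and is independent of the types, which determine $o$. A tuple with $\ell$ distinct edges lies in $G$ with probability $(d/\Delta)^\ell$. The expected number of tuples in $G$ that describe such an $F$ is therefore at most
\[
(2n)^J\,(2V)^{J'}\,d^\ell\,d^{-4\ell}.
\]
Since $2n=d^\gamma$, we have $(2n)^J\le d^{\ell/2}$. Since $V\le d^{\gamma/3}$ by \eqref{eq:params} and $J'\le\ell$, we have $(2V)^{J'}\le(2d)^\ell$.

Summing over the $4^\ell$ choices, the probability that such an $F$ of size $\ell$ exists is at most $(8d^{-3/2})^\ell$. This is at most $d^{-\ell}$ because $d\ge64$. The sum over $\ell\ge\gamma/3$ is at most $2d^{-\gamma/3}\le2n^{-1/3}$.
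\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $n\ge4^{1/c}$, for small $c$ there is a set $U$ that satisfies both Lemma~\ref{lem:size} and Proposition~\ref{prop:expansion}. Fix such a set. Pad the factors of Lemma~\ref{lem:rank} with zero columns so that they have $k$ columns.

\paragraph{Independence.}
Let $M^\star=M(\xi)$ for a uniform sign vector $\xi$. By Lemma~\ref{lem:rank}, $M^\star\in\mM_{k,B}$ and its entries on $U$ are signs. If $F\subseteq U$ and $1\le|F|\le\kappa$, then $|F|\le D$ and so $\partial F\ne\emptyset$. Hence
\[
\E\prod_{e\in F}M^\star_e=\pm\,\E\,\xi^{\partial F}=0 .
\]
The entries on $U$ are therefore $\kappa$-wise independent and uniform.

\paragraph{A functional on the signs.}
Fix $y\in\{\pm1\}^U$. We follow \cite{Gri01,Sch08}, with weight in place of cardinality. Call a set $T$ of variables \emph{derivable} if $\wt(T)\le D/2$ and $T=\partial F$ for some $F\subseteq U$ with $|F|\le D$. Expansion then gives $|F|\le\wt(T)\le D/2$. The set $F$ is unique, because the symmetric difference of two candidates has at most $D$ edges and empty boundary. Denote it by $F_T$.

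Define a linear functional on polynomials in $\xi$, taken modulo the relations that each variable squares to $1$, by
\[
\pE[\xi^T]=\prod_{e\in F_T}\chi_ey_e\quad\text{if $T$ is derivable},\qquad \pE[\xi^T]=0\quad\text{otherwise}.
\]
The empty set is derivable, so $\pE[1]=1$. Suppose that $T$ and $T'$ are derivable and $\wt(T\triangle T')\le D/2$. The set $F_T\triangle F_{T'}$ has at most $D$ edges, so $T\triangle T'$ is derivable and
\begin{equation}\label{eq:mult}
\pE[\xi^{T\triangle T'}]=\pE[\xi^T]\,\pE[\xi^{T'}].
\end{equation}

On sets of weight at most $D/4$, write $T\sim T'$ if $T\triangle T'$ is derivable. By the preceding observation, this is an equivalence relation. Choose a representative $T_0$ in each class. If $f=\sum_Tf_T\,\xi^T$ involves only sets of weight at most $D/4$, then \eqref{eq:mult} gives
\begin{equation}\label{eq:psd}
\pE[f^2]=\sum_{T_0}\Big(\sum_{T\sim T_0}f_T\,\pE[\xi^{T\triangle T_0}]\Big)^2\ge0 .
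\end{equation}

For $e\in U$, the set $T_e$ has weight $2\gamma+10$. It is derivable because $\kappa\ge2$, and $F_{T_e}=\{e\}$. If $\wt(T)\le D/2-\wt(T_e)$, then $T$ is derivable exactly when $T\triangle T_e$ is. By \eqref{eq:mult}, in either case
\begin{equation}\label{eq:constraint}
\pE\big[\xi^T(\chi_e\,\xi^{T_e}-y_e)\big]=0 .
\end{equation}

\paragraph{A functional on the factors.}
For a polynomial in $X$ and $Y$, substitute $X(\xi)$ and $Y(\xi)$ and then apply $\pE$. By Lemma~\ref{lem:rank}, a polynomial of degree $q$ turns into one whose monomials have weight at most $q(\gamma+10)$. By definition, $\kappa(\gamma+10)\le D/2$. So \eqref{eq:psd} gives $\pE[f^2]\ge0$ when $\deg f\le\kappa/2$. Since $(XY^\top)_e$ becomes $\chi_e\xi^{T_e}$, equation \eqref{eq:constraint} gives $\pE[f\cdot((XY^\top)_e-y_e)]=0$ when $\deg f\le\kappa-2$.

It remains to check the bounds on the factors. Write an entry as $Z=\sum_Tz_T\,\xi^T$, where $\|z\|_1\le B$. Modulo the relations,
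\[
B^2-Z^2=\big(B^2-\|z\|_1^2\big)+\frac12\sum_{T,T'}|z_T||z_{T'}|\Big(\sgn(z_T)\,\xi^T-\sgn(z_{T'})\,\xi^{T'}\Big)^2 .
\]
If $\deg f\le\kappa/2-1$, then $f^2(B^2-Z^2)$ is a nonnegative combination of squares covered by \eqref{eq:psd}. Hence $y$ is $\kappa$-feasible. The bound on $\kappa$ is in \eqref{eq:params}. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $W$ be the set of endpoints of the edges with $\zeta_e=-1$. Let $H$ be the subgraph of $U$ induced by $W$. We first show that $H$ is a forest with high probability.

The graph $U$ has maximum degree at most $2d$, so it has at most $n(2d)^\ell$ cycles of length $\ell$. Such a cycle contains $\ell/2$ rows. These rows belong to $W$ independently, each with probability at most $2d\eta$. The expected number of cycles in $H$ is thus at most
\[
\sum_{\ell\ge\gamma/3}n\big((2d)^{3/2}d^{-6}\big)^\ell\le\sum_{\ell\ge\gamma/3}nd^{-4\ell}\le2n(2n)^{-4/3}\le n^{-1/3}.
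\]

Suppose that $H$ is a forest. It has no isolated vertex, so each of its trees can be rooted at a row. For $v\in W$, let $\delta(v)$ be the depth of $v$ modulo $4$. Let $\psi(v)=y_e-M(\xi)_e$, where $e$ joins $v$ to its parent, and let $\psi(v)=0$ if $v$ is a root. For a row $i$ and a column $j$ in $W$, put
\[
E_{ij}=\psi(i)\,\one\{\delta(j)=\delta(i)-1\}+\psi(j)\,\one\{\delta(j)=\delta(i)+1\},
\]
and put $E_{ij}=0$ elsewhere.

Rows have $\delta(i)\in\{0,2\}$. Each of the two terms is therefore a sum of two rank-one matrices, with factors bounded by $2\le B$. On an edge $e$ of $H$, only the term belonging to the child survives, so $E_e=y_e-M(\xi)_e$. Every other edge of $U$ has $\zeta_e=1$ and $E_e=0$. Thus $M(\xi)+E$ lies in $\mM_{k+4,B}$ and equals $y$ on $U$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Suppose that such an algorithm exists, with $N\le nk^a$. Run the construction with rank $k'=k-4$. Since $k'\ge\max\{4,\sqrt k\}$, we can choose its exponent $a'$, depending only on $a$ and $\theta$, so that $(k')^{a'}\ge2k^a/\theta^2$. By Lemma~\ref{lem:size}, with probability $1-o(1)$ we have $|U|\ge n$ and $N/|U|\le\theta^2/2$. Assume that this holds.

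Given $(U,y)$, draw $N$ independent uniform positions from $U$ and label them by $y$. Run the algorithm on this sample, with $\mu$ uniform on $U$. Accept if
\[
\Psi=\frac1{|U|}\sum_{e\in U}C_e\,\sgn(\hat M_e)\,y_e\ \ge\ \theta^2 .
\]
Reject if the algorithm exceeds its time bound or gives an invalid output.

Suppose the labels are planted. By Lemma~\ref{lem:noise}, with probability $1-o(1)$ they are the restriction of a matrix of rank at most $k$ with entries bounded by $k^{O_{a,\theta}(1)}$. The algorithm then receives a valid sample. If $|\hat M_e-y_e|<1$, then $\sgn(\hat M_e)=y_e$. Coverage at least $\theta$ and error at most $\frac12-\theta$ therefore give $\Psi\ge2\theta^2$. So the test accepts with probability at least $\theta-o(1)$.

Suppose the labels are uniform. The sampled positions contribute at most $\theta^2/2$ to $\Psi$. The other labels are independent of the output, so their contribution has mean $0$ and variance at most $1/|U|$. By Chebyshev's inequality, the test accepts with probability $o(1)$.

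The test runs in polynomial time and has advantage at least $\theta-o(1)$. This contradicts Assumption~\ref{ass:xor}. \qed

\end{document}
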